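# A Short Proof That Mistake Bounded Algorithms Yield Near-Best Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Mansour showed that an online algorithm that learns a class of strategies with at most $d$ mistakes can be used to find a near-best strategy from the class in any POMDP. The time is polynomial in the horizon, $1/\epsilon$ and $\log(1/\delta)$, and exponential in $d$. We give a short proof of this theorem, for the same algorithm and under the same assumptions. The proof follows a single comparison strategy through the recursion, and its only tool is Hoeffding's inequality.

## 1 Introduction

An agent in a large, partially observable environment can seldom hope to act optimally. A more modest goal is to do almost as well as the best strategy in a given class $\mathcal F$. Even this is difficult, since the experience gathered with one strategy may say nothing about another.

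Kearns, Mansour and Ng [KMN99] estimated the returns of all the strategies in $\mathcal F$ from a number of trajectories exponential in the horizon $H$ (see [JLR+23] for later work on the sample size). Mansour [Man99, Theorem 4.2] showed that a black box that learns $\mathcal F$ with at most $d$ mistakes yields an $\epsilon$-near-best strategy, with probability $1-\delta$, in time $O(H^2\ell(H\ell+1)^d)$. Here $\ell$ is a sample size polynomial in the parameters.

His proof, the only one we know of, estimates the return of every strategy in $\mathcal F$. It defines a distance between strategies and shows that close strategies have similar returns. It then bounds the VC dimension by $d$ and applies the VC sample size theorem to the prefixes of the trajectories, to show that all strategies consistent with a sample are close to the one that generated it. An induction over subclasses of $\mathcal F$ combines the estimates.

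In this work we show that none of these steps is needed. Fix one nearly optimal $f\in\mathcal F$ before the algorithm starts. By the mistake bound, some recursive call sees only trajectories that are consistent with $f$. The score of that call is then *exactly* the score that $f$ would have obtained with the same randomness. So we never ask whether the strategy used in that call is close to $f$. It is enough that no call is lucky, and that $f$ would not have been unlucky in any call.

Several of the ideas have earlier sources. The algorithm is Mansour's. Treating trajectories consistent with $f$ as a sample for $f$ comes from [KMN99]. Fixing the randomness of a POMDP in advance is the device of Ng and Jordan [NJ00], although we use it only in the analysis. Following a target by branching on the mistakes of a learner is familiar from online learning [CFHW96, BPS09]. Hopkins, Kane, Lovett and Mahajan [HKLM24] showed, in supervised learning, that attending to one fixed comparison hypothesis can replace uniform convergence. Our contribution is the analysis that combines these ideas.

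Section 2 sets up the models, and Section 3 contains the whole proof. The explicit formula for $\ell$ in [Man99] omits a union bound from one of its terms. Section 4, which is independent of Section 3, shows that a variant of the algorithm meets the time bound even with that smaller value of $\ell$.

## 2 Preliminaries

### 2.1 Partially Observable Markov Decision Processes

A POMDP has a hidden state, which emits a random observation. An action produces a random reward and a random next state, whose distributions depend on the current state and the action. The agent may execute an action or reset the POMDP to its initial state, each in unit time. As in [Man99], the actions are $\{0,1\}$ and strategies are deterministic.

A *trajectory* $t=(o_0a_0r_0\ldots o_{H-1}a_{H-1}r_{H-1})$ records the observations, actions and rewards of the $H$ steps after a reset. Its $H$ *prefixes* are $t_i=(o_0a_0r_0\ldots o_i)$, for $0\le i<H$. A *strategy* maps prefixes to actions. The trajectory $t$ is *consistent* with a strategy $f$ if $f(t_i)=a_i$ for all $i$.

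Each trajectory has a return $\mathcal R(t)\in[-V_{\max},V_{\max}]$, and $V(g)$ denotes the expected return of strategy $g$.¹ Let $opt=\sup_{f\in\mathcal F}V(f)$. A strategy $g$ is *$\epsilon$-near-best* if $V(g)\ge opt-\epsilon$. We write $\rho=V_{\max}/\epsilon$ and $\lambda=\ln(2/\delta)$, and assume without loss of generality that $\rho\ge1$.

Each random draw of the POMDP can be written as a function of the current state, the action and a fresh uniform random number. A *seed* $\omega$ is the list of these numbers for one trajectory, and $T(g,\omega)$ is the trajectory that strategy $g$ produces from $\omega$. The agent neither sees nor controls the seeds. For any strategies $f$ and $g$,

$$\text{if } T(g,\omega) \text{ is consistent with } f, \text{ then } T(f,\omega)=T(g,\omega). \tag{1}$$

Indeed, while the two runs have the same state and prefix, consistency makes them take the same action, and the common seed gives that action the same outcome.

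¹ If the first $H$ steps only approximate the return, as with discounting, choose $H$ so that the error is at most $\epsilon/3$ and apply the results with accuracy $\epsilon/3$.

### 2.2 Mistake bounded algorithms

A deterministic online algorithm $A$ repeatedly receives an input, predicts a bit, and is told a label. It has *mistake bound* $d$ for $\mathcal F$ if it errs at most $d$ times on any sequence labeled by a member of $\mathcal F$ [Lit88]. We assume $d\ge1$. Our inputs are prefixes and our labels are actions.

For a list $U$ of labeled inputs, let $g_U(x)$ be the prediction of $A$ on $x$ after it has been initialized and run on $U$. Thus $g_U$ is a strategy. The algorithm $A$ is *realizable* if every $g_U$ belongs to $\mathcal F$. Each call to $A$ takes unit time, so loading $U$ takes time $O(|U|+1)$, and each value of $g_U$ then takes unit time.²

The *correction* of $U$ at $x$ is the list obtained by appending $(x,\,1-g_U(x))$ to $U$. All our lists are built from the empty list by corrections, so $A$ errs on each of their entries. Call such a list *truthful* for $f\in\mathcal F$ if all its labels agree with $f$. Two facts follow directly from the definitions.

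- **(T1)** A truthful list has length at most $d$.
- **(T2)** If $U$ is truthful and $g_U(x)\ne f(x)$, then the correction of $U$ at $x$ is truthful.

² If $U$ is reloaded before every prediction, as in the pseudocode of [Man99], running times grow by a factor $O(d)$. Since $d(H\ell+1)^d\le(3H\ell+1)^d$, Mansour's bound absorbs this by tripling the constant in $\ell$.

### 2.3 Hoeffding's inequality

**Lemma 2.1** ([Hoe63]) *Let $\bar X$ be the average of $n$ independent random variables with values in $[-V_{\max},V_{\max}]$ and mean $\mu$. For $\alpha>0$, each of the events $\bar X>\mu+\alpha$ and $\bar X<\mu-\alpha$ has probability at most $\exp(-n\alpha^2/(2V_{\max}^2))$.*

## 3 General mistake bounded algorithms

Mansour's algorithm runs the current strategy of $A$, and then tries every step that it took as a possible mistake. We describe it through its recursion tree, the complete $H\ell$-ary tree of depth $d$. This tree has $N\le(H\ell+1)^d$ nodes. Each node $u$ receives a list, and we write $g_u$ for the strategy of that list.

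> 1. Give the root the empty list. Perform steps 2 and 3 at every node $u$, parents before children.
> 2. Generate $\ell$ fresh trajectories using $g_u$. Let the *score* $v_u$ be their average return.
> 3. If $u$ has depth less than $d$, take the $H\ell$ prefixes of these trajectories, counting repetitions. For each prefix $x$, give one child the correction of the list of $u$ at $x$.
> 4. Output $g_w$, where $w$ is a node of highest score.
>
> Figure 1: The algorithm `estimate-POMDP-strategy`, as described in Section 4 of [Man99].

The first lemma involves no probability.

**Lemma 3.1** *In every run, and for every $f\in\mathcal F$, there is a node all of whose trajectories are consistent with $f$.*

**Proof:** The list of the root is truthful for $f$. Let $u$ be a deepest node with a truthful list. Suppose that a trajectory of $u$ has a prefix $x$ with $g_u(x)\ne f(x)$. The correction at $x$ is truthful by (T2), so its length is at most $d$ by (T1). Hence $u$ has depth less than $d$, and a child of $u$ receives this truthful list. This contradicts the choice of $u$. $\square$

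The node in Lemma 3.1 depends on the sample, so we cannot apply Hoeffding's inequality to it directly. Instead we let $f$ take an imaginary run at every node, on that node's seeds.

**Lemma 3.2** *Fix a strategy $f$. With probability at least $1-2N\exp(-\ell/(18\rho^2))$, every node $u$ satisfies:*

*(a) $v_u\le V(g_u)+\epsilon/3$;*

*(b) if all the trajectories of $u$ are consistent with $f$, then $v_u\ge V(f)-\epsilon/3$.*

**Proof:** The shape of the tree is fixed, so we may draw in advance independent seeds $\omega_{u,1},\ldots,\omega_{u,\ell}$ for every node $u$. For a strategy $h$, let

$$\widehat V_u(h)=\frac1\ell\sum_{j=1}^{\ell}\mathcal R\big(T(h,\omega_{u,j})\big),$$

so that $v_u=\widehat V_u(g_u)$. Condition on the seeds of the proper ancestors of $u$. Then both $g_u$ and $f$ are fixed strategies, and the distribution of the seeds of $u$ is unchanged. By Lemma 2.1, each of the inequalities

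$$\widehat V_u(g_u)\le V(g_u)+\epsilon/3,\qquad \widehat V_u(f)\ge V(f)-\epsilon/3$$

fails with probability at most $\exp(-\ell/(18\rho^2))$. By a union bound, both hold at all $N$ nodes with the stated probability. The first inequality is (a). The second gives (b), because consistency and (1) imply $v_u=\widehat V_u(f)$. $\square$

The failure probability in Lemma 3.2 is at most $\delta$ provided that

$$\ell\ge18\rho^2\big(d\ln(H\ell+1)+\lambda\big). \tag{2}$$

One solution is

$$\ell=\big\lceil 36\rho^2\big(d\ln(72dH\rho^2)+\lambda\big)\big\rceil=poly\big(\log H,\ V_{\max}/\epsilon,\ \log(1/\delta),\ d\big).$$

To check this, put $b=18\rho^2d$ and use $\ln(H\ell+1)\le\ln(2H\ell)\le\ln(4bH)+\ell/(2b)$. Mansour's theorem now follows.

**Theorem 3.3** *Let $A$ have mistake bound $d$ for a class of strategies $\mathcal F$, and let $\ell$ satisfy (2). In any POMDP, with probability at least $1-\delta$, the algorithm of Figure 1 outputs an $\epsilon$-near-best strategy for $\mathcal F$. It runs in time $O(H\ell(H\ell+1)^d)$, and hence in time $O(H^2\ell(H\ell+1)^d)$. If $A$ is realizable, the output belongs to $\mathcal F$.*

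**Proof:** Fix $f\in\mathcal F$ with $V(f)\ge opt-\epsilon/3$, and let $u$ be the node given by Lemma 3.1. With probability at least $1-\delta$ the conclusions of Lemma 3.2 hold, and then

$$V(g_w)\ \ge\ v_w-\frac\epsilon3\ \ge\ v_u-\frac\epsilon3\ \ge\ V(f)-\frac{2\epsilon}3\ \ge\ opt-\epsilon .$$

Each node takes time $O(d)$ to form and load its list, and time $O(H\ell)$ to generate its trajectories. Since $d\le\ell$ by (2), the total is $O(H\ell N)$. The output has the form $g_U$, so it lies in $\mathcal F$ when $A$ is realizable. $\square$

## 4 A smaller running time

Condition (2) is no more than the original analysis requires. Lemma 4.1 of [Man99] has failure probability $(H\ell+1)^d\delta$, so $\delta$ must be divided by $(H\ell+1)^d$ in both the VC term and the Chernoff term of its sample size. With $\epsilon$ measured in units of $V_{\max}$, the Chernoff term then becomes (2), up to a constant. The formula printed in [Man99] makes this division only in the VC term, and arrives at a value of the order of

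$$\ell_0=16\big(d\rho\ln(2dH\rho)+\rho^2\lambda\big).$$

For completeness, we show that the time bound is attainable with $\ell_0$ as well. The idea is to guess the mistakes at random instead of trying them all, a device also used in [BLM20].

A *trial* starts from the empty list $U_0$. For $k=0,\ldots,d-1$, it generates one trajectory using $g_{U_k}$, picks one of its prefixes $x$ uniformly, and lets $U_{k+1}$ be the correction of $U_k$ at $x$. The *candidates* of the trial are $g_{U_0},\ldots,g_{U_d}$.

**Lemma 4.1** *With probability at least $(8H\rho)^{-d}$, a trial has an $(\epsilon/2)$-near-best candidate.*

**Proof:** Fix $f\in\mathcal F$ with $V(f)\ge opt-\epsilon/4$, and call $g$ *good* if $V(g)\ge V(f)-\epsilon/4$. If $g$ is not good, then by (1),

$$\epsilon/4<E\big[\mathcal R(T(f,\omega))-\mathcal R(T(g,\omega))\big]\le 2V_{\max}\Pr\big[T(g,\omega)\text{ is not consistent with }f\big].$$

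So a random prefix $x$ of a trajectory of $g$ has $g(x)\ne f(x)$ with probability at least $p=1/(8H\rho)$.

Let $E_k$ be the event that $U_k$ is truthful for $f$ or that $g_{U_j}$ is good for some $j<k$. Then $E_0$ always holds. Condition on any outcome of the first $k$ rounds in $E_k$. If one of $g_{U_0},\ldots,g_{U_k}$ is good, then $E_{k+1}$ is certain. Otherwise $U_k$ is truthful and $g_{U_k}$ is not good, so by (T2) the list $U_{k+1}$ is truthful with probability at least $p$. Hence $\Pr[E_d]\ge p^d$.

If $U_d$ is truthful, then $g_{U_d}=f$ by (T1) and (T2). So on $E_d$ some candidate is good. $\square$

**Theorem 4.2** *Let $A$ have mistake bound $d$ for $\mathcal F$. With probability at least $1-\delta$, an $\epsilon$-near-best strategy can be found in time*

$$O\Big(dH(8H\rho)^d\rho^2\lambda\big(d\ln(2H\rho)+\lambda\big)\Big),$$

*which is $O(H^2\ell_0(H\ell_0+1)^d)$. If $A$ is realizable, the strategy belongs to $\mathcal F$.*

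**Proof:** Run $K=\lceil(8H\rho)^d\lambda\rceil$ independent trials. By Lemma 4.1, some candidate is $(\epsilon/2)$-near-best, except with probability $e^{-\lambda}=\delta/2$. Score each candidate on $n=\lceil32\rho^2\ln(4(d+1)K/\delta)\rceil$ fresh trajectories, and output one of highest score. By Lemma 2.1, all the scores are within $\epsilon/4$ of their means, except with probability $\delta/2$. If neither exception occurs, the output is $\epsilon$-near-best. It has the form $g_U$, so it lies in $\mathcal F$ when $A$ is realizable.

The time is $O(dKnH)$, which gives the first bound. That bound is $H$ times the product of the left-hand sides of

$$\rho^2\lambda\le\ell_0,\qquad 8H\rho\big(d\ln(2H\rho)+\lambda\big)\le H\ell_0,\qquad d(8H\rho)^{d-1}\le(8dH\rho)^{d-1}\le(H\ell_0)^{d-1}.$$

Multiplying these inequalities gives the second bound. $\square$

## References

[BLM20] M. Bun, R. Livni, and S. Moran. An equivalence between private classification and online prediction. In *FOCS*, 2020.

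[BPS09] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

[CFHW96] N. Cesa-Bianchi, Y. Freund, D. P. Helmbold, and M. K. Warmuth. On-line prediction and conversion strategies. *Machine Learning*, 25:71–110, 1996.

[HKLM24] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. *TheoretiCS*, 3, article 2, 2024.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[JLR+23] Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro. When is agnostic reinforcement learning statistically tractable? In *NeurIPS*, 2023.

[KMN99] M. Kearns, Y. Mansour, and A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. In *NIPS*, 1999.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

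[Man99] Y. Mansour. Reinforcement learning and mistake bounded algorithms. In *COLT*, pages 183–192, 1999. Numbering and formulas refer to the version of March 1, 1999.

[NJ00] A. Y. Ng and M. Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. In *UAI*, 2000.
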